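# Tight Mistake Bounds for Broadcast Teaching of Bounded Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the teaching model of Juba and Williams, one sequence of examples of an $n$-bit concept is broadcast to every consistent learner with $s$ bits of state. Their main theorem says that uniformly random examples cause $O(s(n+\log\frac1\delta))$ mistakes with probability $1-\delta$. They proved a lower bound of $\Omega(s)$ and asked whether the factor $n$ is needed. Write $\lambda=s\log(2^{n+1}/s)$ and $L=\log\frac1\delta$. For $n\le s\le 2^n$ we prove the following.

- The best mistake bound that any teacher can guarantee is $\Theta(\min\{2^n,\ \lambda+L/\log(2+L/\lambda)\})$, and random examples achieve it. So the factor $n$ is needed, while the product $s\log\frac1\delta$ is not. As a consequence, one fixed sequence teaches all consistent size-$s$ circuit learners with $O(sn)$ mistakes, improving on $O(s^2\log s)$.
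- An explicit teacher achieves $O(\lambda)$ mistakes with probability $1-2^{-s}$ from $O(s\log n)$ random bits. At least $s-n$ bits are necessary.
- For $s=o(2^n)$, the worst-case expected number of mistakes is $(\gamma+o(1))\,s\log(2^n/s)$. The constant $\gamma$ is given by an entropy formula and lies between $0.2128$ and $0.2921$.

**Categories and Subject Descriptors:** F.1.3 [Computation by Abstract Devices]: Complexity Measures and Classes; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

## 1. INTRODUCTION

In 1985, Flajolet and Martin [6] published a way to count the distinct items of a stream in very little memory. Their counter cuts the universe into cells of geometrically decreasing sizes and crosses out a cell when an item lands in it. It is never surprised by the same item twice, yet new items keep surprising it for a very long time.

Such a counter would make a frustrating pupil. It never forgets a lesson, but it goes on making mistakes. How frustrating can a pupil with a small memory be? Can a teacher who knows nothing about the pupil do better than to choose examples at random?

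Juba and Williams [10] formalized these questions. Their teacher broadcasts labeled examples and receives no feedback. Their learner is arbitrary, except that it has $s$ bits of state and is always correct on the instances it has already seen. Their main theorem [10, Theorem 1.2] bounds the mistakes on random examples by $O(s(n+\log\frac1\delta))$. For $n\le s\le2^n$ they also give a learner that makes $s-1$ mistakes, and their first open problem is to close this gap. We close it, in all three parameters $n$, $s$ and $\delta$.

### 1.1 Our Results

Throughout, $\log$ is base 2, $n\ge2$, $n\le s\le 2^n$, and
$$N=2^n,\qquad \lambda=s\log(2N/s),\qquad L=\log(1/\delta).$$
Fix any concept $h:\{0,1\}^n\to\{0,1\}$. Let $M(n,s,\delta)$ be the least $K$ for which some teacher has the following guarantee: each consistent $s$-bounded learner, with probability at least $1-\delta$, identifies $h$ and makes at most $K$ mistakes. (Definitions are in Section 2.)

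**THEOREM 1.1. (THE OPTIMAL MISTAKE BOUND.)** *For all $0<\delta\le1/2$,*
$$M(n,s,\delta)=\Theta\left(\min\left\{N,\ \lambda+\frac{L}{\log(2+L/\lambda)}\right\}\right),$$
*with absolute implied constants. Uniformly random examples achieve the upper bound.*

For example, if $s\le2^{0.99n}$, the answer is $\Theta(sn)$ for every $\delta$ from $1/2$ down to $2^{-sn}$. At the first end of this range, the lower bound of [10] was $\Omega(s)$. At the other end, its upper bound was $O(s^2n)$. Very small $\delta$ matters when one sequence must serve many learners at once, and Corollary 3.1 uses it to improve the bound for circuit learners from $O(s^2\log s)$ to $O(sn)$.

The optimal bound needs little randomness. Using Nisan's generator [13], Juba and Williams obtained their bound from a seed of $O((s+L)(n+L))$ bits. This is $O(sn)$ for constant $\delta$ and $O(s^2)$ for $\delta=2^{-s}$.

**THEOREM 1.2. (OPTIMAL MISTAKES FROM A NEARLY OPTIMAL SEED.)** *There is a teacher that uses $O(s\log n)$ random bits and presents fewer than $2N$ instances, each computable in time $\mathrm{poly}(s)$, with the following property. Every consistent $s$-bounded learner identifies $h$, and with probability at least $1-2^{-s}$ it makes $O(\lambda)$ mistakes.*

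*Conversely, if a teacher uses fewer than $s-n$ random bits, then some consistent $s$-bounded learner, on every seed, makes $N$ mistakes or fails to identify $h$.*

Finally, we look inside the $\Theta(\cdot)$. Let $E(n,s)$ be the largest expected number of mistakes of a consistent $s$-bounded learner on uniformly random examples.

**THEOREM 1.3. (THE LEADING CONSTANT.)** *If $n\to\infty$ and $n\le s=o(N)$, then*
$$E(n,s)=(\gamma+o(1))\,s\log(N/s),\qquad \gamma=(\ln2)^2/\kappa,$$
*where $\kappa$ is the absolute constant of Definition 4.1. No teacher that presents every instance achieves a smaller leading constant. Moreover,*
$$0.2128<\gamma\le 6(\ln 2)^2/\pi^2<0.2921.$$

We do not determine the numerical value of $\gamma$.

### 1.2 Existing bounds for teaching and random examples

The model of [10] grew out of the teaching dimension [7, 16], which counts examples and puts no limit on the learner's memory. We know of no later work that narrows the gap left in [10].

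Occam's razor [3] gives error about $(s\ln2+\ln\frac1\delta)/t$ after $t$ random examples. Summing over $t$ is a standard route to a bound of order $(s+L)n$. Theorem 1.1 removes the factor $n$ from the confidence term. Lemma 4.1 improves the leading constant of this sum by the factor $6/\pi^2$.

Work on learning from random counterexamples [2, 4] asks how few mistakes a well-designed learner can make. Here the learner is chosen by an adversary.

### 1.3 Compression in sketching and other borrowed ideas

Our upper bounds start from the notion of knowledge in [10], and our Lemma 3.1 is their Lemma 3.1 with a free parameter.

Our bad learners are instances of the area-cutting or dartboard model of distinct counting, due to Ting [17] and to Pettie and Wang [14]. The geometric cells come from [6]. It is known that such sketches can be stored in a constant number of bits per column [11, 14]. Once the connection to teaching is made, those results offer another route to a lower bound of order $sn$ for constant $\delta$. We give a direct construction for the whole range of $s$.

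Running many staggered copies of a sketch and compressing them to their entropy is the idea behind the Fishmonger sketch [14]. We use it in Lemma 4.3, and the endpoint $0.2128$ comes from the entropy constant computed in [14]. The optimality results in [9, 14, 15] concern a restricted class, the linearizable sketches. Our $6/\pi^2$ bound and the formula for $\gamma$ cover all consistent learners.

The generator in Theorem 1.2 adapts the gradually increasing independence of Celis, Reingold, Segev and Wieder [5], arranged so that the selected instances can be listed efficiently. The general-purpose generator of [8] would use $O(s\log^2s)$ bits at the error we need.

## 2. PRELIMINARIES AND DEFINITIONS

Let $X=\{0,1\}^n$. We use the model of [10].

**DEFINITION 2.1 (LEARNERS AND TEACHERS).** *A learner has an initial state and two deterministic maps. In each trial, `EVAL` predicts the label of an instance $x$ from $x$ and the state. Then `UPDATE` computes the next state from the state, $x$, the prediction and $h(x)$. A wrong prediction is a mistake.*

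*The learner is $s$-bounded if its states are strings of length at most $s$, so it has fewer than $2^{s+1}$ states. It is consistent if, after any sequence of examples of $h$, it predicts correctly on every instance in that sequence. It has identified $h$ when no continuation can cause a mistake.*

*A teacher is a distribution over finite or infinite sequences of instances, labeled by $h$. It may depend on $n,s,\delta$ and $h$, but not on the learner.*

**DEFINITION 2.2 (UNKNOWN SETS).** *For a reachable state $\sigma$, the unknown set $U(\sigma)$ consists of the instances that occur in no sequence of examples of $h$ leading to $\sigma$. A trial is informative if its instance lies in the current unknown set.*

This is the complement of what $\sigma$ "knows" in [10]. A consistent learner errs only in informative trials. If $x$ takes $\sigma$ to $\sigma'$, then $U(\sigma')\subseteq U(\sigma)\setminus\{x\}$.

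Run a consistent learner on independent uniform instances. Almost surely every instance appears, so the learner identifies $h$. Let $T\le N$ be the number of informative trials. Let $x_i$ be the instance in the $i$th such trial, and let $V_i$ be the unknown set just before it. Put $V_i=\emptyset$ for $i>T$. Write $\mathcal F_i$ for the history $(V_1,x_1,\dots,x_{i-1},V_i)$.

**PROPOSITION 2.1.** *The learner makes at most $T$ mistakes. For $i\le T$, we have $V_{i+1}\subseteq V_i\setminus\{x_i\}$ and $|V_i|\ge T-i+1$. Given $\mathcal F_i$ with $V_i\neq\emptyset$, the instance $x_i$ is uniform on $V_i$.*

PROOF. The first two claims were noted above. The third holds because $x_i,\dots,x_T$ are distinct elements of $V_i$. For the last, condition also on the position of the $i$th informative trial and on all earlier instances. Its instance is then a uniform element of $X$ conditioned to lie in $V_i$. □

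All our lower bounds use learners of one form.

**DEFINITION 2.3 (SET LEARNERS).** *A set learner attaches a set $W(\sigma)\subseteq X$ to each state and errs exactly on $W(\sigma)$. It keeps its state after a correct prediction. After a mistake on $x$, it moves to a state $\sigma'$ with $W(\sigma')\subseteq W(\sigma)\setminus\{x\}$.*

A set learner is consistent, and it has identified $h$ exactly when $W=\emptyset$. It ignores repeated instances. Hence its mistakes have the same distribution on independent uniform instances as on a random ordering of $X$, and each mistake is uniform on the current $W$.

Our set learners have fewer than $2^s$ states. When $h$ is the empty concept, this leaves room for $2^n$ more states that record a positive example. So our lower bounds also hold for learners that must be consistent on the class of singletons and the empty concept, as in [10, Theorem 1.5].

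**PROPOSITION 2.2.** *Suppose a set learner makes $Z$ mistakes on a random ordering of $X$. For every teacher and every $K$, some set learner with the same number of states makes at least $K$ mistakes or fails to identify $h$, with probability at least $\Pr[Z\ge K]$. If the teacher always presents every instance, some such learner makes at least $\mathbb EZ$ mistakes in expectation.*

PROOF. List the teacher's instances in order of first appearance, followed by any that it omits. Call this the *completed order*. If a set learner identifies $h$ on the teacher's sequence, it makes the same mistakes on the completed order.

Replace each $W(\sigma)$ by $\pi(W(\sigma))$ for a uniformly random permutation $\pi$ of $X$, and relabel the transitions to match. The number of mistakes on the completed order is now distributed as $Z$. Fix the best $\pi$. □

## 3. TEACHING CONSISTENT LEARNERS WITH THE FEWEST MISTAKES

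We show that the worst-case probability of $K$ mistakes is $(\lambda/K)^{\Theta(K)}$, for $K$ between a large multiple of $\lambda$ and $N/4$. We then reduce the teacher's randomness.

### 3.1 Random sequences guarantee few mistakes with high confidence

Put $b=s+1$. A block of $b$ informative trials is very unlikely to leave the unknown set almost unchanged.

**LEMMA 3.1.** *For every $i$ and $0<\theta<1$,*
$$\Pr\big[V_{i+b}\ne\emptyset\ \text{ and }\ |V_{i+b}|\ge(1-\theta)|V_i|\ \big|\ \mathcal F_i\big]\le(2\theta)^b.$$

PROOF. Fix a nonempty unknown set $W$ with $|W|\ge(1-\theta)|V_i|$. If $V_{i+b}=W$, then $W\subseteq V_j$ and $x_j\notin W$ for all $i\le j<i+b$. Given $\mathcal F_j$ with $W\subseteq V_j$, the probability that $x_j\notin W$ is $1-|W|/|V_j|\le\theta$. So $V_{i+b}=W$ has probability at most $\theta^b$. There are fewer than $2^b$ choices of $W$. □

**LEMMA 3.2.** *For $K\ge32\lambda$, we have $\Pr[T\ge K]\le(32\lambda/K)^{K/4}$.*

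PROOF. Let $R=\log(2N/s)$, let $r=\lfloor K/b\rfloor-1\ge K/(2b)$, and let $\theta=2R/r$. Then $4\theta\le16bR/K\le32\lambda/K\le1$.

Suppose $T\ge K$. Then $|V_{1+rb}|\ge b$, so the $r$ nonnegative numbers
$$\ln\big(|V_{1+(j-1)b}|/|V_{1+jb}|\big),\qquad 1\le j\le r,$$
sum to at most $\ln(N/b)\le R$. At least $r/2$ of them are at most $\theta$. Since $e^{-\theta}\ge1-\theta$, the event of Lemma 3.1 occurs in each of those blocks.

Take a union bound over the set of such blocks, and apply Lemma 3.1 to them in order. This gives
$$\Pr[T\ge K]\le2^r(2\theta)^{br/2}\le(4\theta)^{br/2}\le(32\lambda/K)^{K/4}.\qquad\square$$

**COROLLARY 3.1.** *There is one sequence of examples of $h$ on which every consistent learner computed by size-$s$ circuits of bounded fan-in identifies $h$ with $O(sn)$ mistakes.*

PROOF. As in [10, Corollary 3.1], these learners are $s$-bounded, and there are $2^{O(s\log s)}$ of them. Apply Lemma 3.2 with $K=C(\lambda+s\log s)=Cs(n+1)$ for a large constant $C$, and take a union bound. Stop the sequence once every instance has appeared. □

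### 3.2 Learners that make many mistakes under every teacher

We want a learner that makes $\Omega(s)$ mistakes at each of $\Omega(\log(2N/s))$ scales while reusing the same $s$ bits. The obstacle is consistency: an instance from a later scale may arrive early, and it must be remembered. Our learner remembers such instances coarsely.

**LEMMA 3.3.** *For all sufficiently large $s$, there is a set learner with fewer than $2^s$ states that makes at least $\lambda/4096$ mistakes on a random ordering, with probability at least $3/4$. Given access to $h$, it runs in time $\mathrm{poly}(s)$ per trial.*

PROOF. Choose $k=2^a\in(s/16,s/8]$. Put $q=k/64$ and $\ell=\lceil(n-a)/2\rceil$. The first $a$ bits of an instance are its *column*. For $0\le j<\ell$, *level $j$* consists of the instances whose remaining bits begin with $0^{2j}1$. Each level is a quarter of the size of the one before.

The state holds a current level $j$, initially $0$, and a mistake counter. For each $d\ge0$ with $j+d<\ell$, it also holds a table for level $j+d$. This table has one bit for each column prefix of length $\max(a-d,0)$, and all bits are initially zero. An instance is *marked* if its bit is set. The set $W$ consists of the unmarked instances in levels $j,\dots,\ell-1$.

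On a mistake, the learner sets the bit of that instance. After $q$ mistakes with the same current level, it *advances*:

1. It discards the current table, increments $j$, and resets the counter.
2. It brings the other tables to their new sizes by duplicating bits. This does not change which instances are marked.
3. If more than half of the new current level is marked, it *skips* that level by advancing again.

When $j=\ell$, the set $W$ is empty. This is a set learner. Its tables use at most $2k+\ell\le3s/4$ bits, and its counters use $O(\log s)$ bits.

While an unskipped level $j$ is current, at least a fraction $1/2-q/k\ge1/4$ of it is unmarked. So each mistake falls in level $j+d$ with conditional probability at most $4\cdot4^{-d}$. If it does, it marks at most a fraction $2^d/k$ of that level. When a given level becomes current, its expected marked fraction is therefore at most
$$\sum_{d\ge1}q\cdot4^{1-d}\cdot\frac{2^d}{k}=\frac1{16}.$$

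By Markov's inequality, each level is skipped with probability at most $1/8$. By Markov's inequality again, with probability at least $3/4$, at most half the levels are skipped. The number of mistakes is then at least $q\ell/2\ge\lambda/4096$. □

For small $\delta$ we use a learner that gambles on a favorable order.

**LEMMA 3.4.** *For every integer $K$ with $\lambda\le K\le N/4$, there is a set learner with fewer than $2^s$ states that makes at least $K$ mistakes on a random ordering, with probability at least $(\lambda/(10K))^{6K}$.*

PROOF. Put
$$g=n-\lceil\log K\rceil\ge2,\qquad k=s-\lceil\log K\rceil-1\ge1,\qquad t=\lceil K/(kg)\rceil.$$
Since $K\ge\lambda\ge s$, we have $kg\le s\log(N/s)\le K$. Hence $K\le ktg\le2K$.

Form $tg$ rows of $k$ cells each, where the cells are disjoint subsets of $X$. Cells in the first $t$ rows have size $2^{g-1}$, cells in the next $t$ rows have size $2^{g-2}$, and so on down to size 1. This uses fewer than $kt2^g\le(2K/g)(N/K)\le N$ instances.

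The set $W$ consists of the surviving cells of the current row together with all later rows. A mistake in the current row deletes its cell, and when the row is exhausted the next row becomes current. A mistake in a later row makes $W$ empty. The number of states is at most $tg(2^k-1)+1<2^s$.

If the current row has $m$ surviving cells of size $2^i$, then $|W|\le kt2^{i+1}$. So the next mistake falls in the current row with probability at least $m/(2kt)$. Thus the learner makes all $ktg$ mistakes with probability at least
$$\big(k!/(2kt)^k\big)^{tg}\ge(2et)^{-ktg}\ge(2et)^{-2K}.$$
Appendix A checks that $t\le140(K/\lambda)^3$. Since $280e<1000$, the lemma follows. □

**REMINDER OF THEOREM 1.1** *For $0<\delta\le1/2$, $M(n,s,\delta)=\Theta(\min\{N,\lambda+L/\log(2+L/\lambda)\})$, and random examples achieve the upper bound.*

PROOF. Put $y=L/\lambda$ and $z=1+y/\log(2+y)$. The claimed order is $K^*=\min\{N,\lambda z\}$.

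*Upper bound.* We always have $T\le N$. Since $z=\Omega(\sqrt{2+y})$, there is an absolute constant $C\ge8$ with $Cz/32\ge\sqrt{2+y}$. For $K=C\lambda z$,
$$\frac K4\log\frac K{32\lambda}\ge\lambda z\log(2+y)\ge L.$$
So Lemma 3.2 gives $\Pr[T\ge K]\le\delta$.

*Lower bound.* Lemma 3.3 and Proposition 2.2 give $M=\Omega(\lambda)$ for large $s$. For bounded $s$ we have $\lambda=O(1)$, and a two-state set learner shows $M\ge1$. This settles the case $K^*\le40\lambda$.

Otherwise let $K=\lfloor K^*/20\rfloor$, so that $\lambda\le K\le N/4$. Since $z>40$, we have $z\le2y/\log(2+y)$. Hence $K\le L/(10\log(2+y))$, and in particular $10K/\lambda\le y$. It follows that $6K\log(10K/\lambda)<L$, so the probability in Lemma 3.4 exceeds $\delta$. Proposition 2.2 now gives $M\ge K$. □

### 3.3 Sequences guaranteeing few mistakes, from small-bias generators

A distribution on $\{0,1\}^D$ is *$\beta$-biased* if every nonempty parity, viewed as a $\pm1$ variable, has expectation at most $\beta$ in absolute value. Such a distribution can be sampled from $O(\log(D/\beta))$ random bits, with each output bit computable in time $\mathrm{poly}(\log(D/\beta))$ [1, 12]. By Fourier expansion, the expectation of a $[-1,1]$-valued function of $q$ of the bits is within $2^q\beta$ of its value under uniform bits.

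**The generator.** Let $c=2^{18}$ and $\beta=2^{-470s}$. Draw independent $\beta$-biased strings $G_0,\dots,G_{\lfloor\log n\rfloor}$. Read each as a table that assigns $n$ bits to every string of length at most $n$. The total seed length is $O(s\log n)$.

For $0\le\ell\le n$, define a set $S_\ell\subseteq X$ as follows. Put $r_i=\lfloor\ell/2^i\rfloor$, and let $m$ be the first index with $r_m=0$. For $i<m$, let
$$\phi_i:\{0,1\}^{n-\ell+r_{i+1}}\to\{0,1\}^{n-\ell+r_i}$$
append to its input $w$ the first $r_i-r_{i+1}$ bits of $G_i(w)$. Let $S_\ell$ be the image of $\{0,1\}^{n-\ell}$ under the injective map $\phi_0\circ\dots\circ\phi_{m-1}$. Then $|S_\ell|=2^{n-\ell}$ and $S_0=X$.

**LEMMA 3.5.** *Let $A\subseteq X$ and suppose $\mu=|A|2^{-\ell}\ge cs$. Then $\mu/2\le|A\cap S_\ell|\le2\mu$, except with probability at most $3n2^{-8s}$.*

PROOF. Let $A_0=A$ and $A_{i+1}=\phi_i^{-1}(A_i)$, so that $|A_m|=|A\cap S_\ell|$. Put
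$$\nu_i=|A_i|2^{r_{i+1}-r_i},\qquad \varepsilon_i=2^{-r_i/8}/24.$$
Call step $i$ *good* if $\big||A_{i+1}|-\nu_i\big|\le\varepsilon_i\nu_i$. The numbers $r_0,\dots,r_{m-1}$ are distinct positive integers, so $\sum_i\varepsilon_i\le1/2$. The conclusion therefore holds if every step is good.

Fix $G_0,\dots,G_{i-1}$ so that the earlier steps are good, and write $r,\nu,\varepsilon$ for $r_i,\nu_i,\varepsilon_i$. Then $\nu\ge\mu2^{r_{i+1}}/2\ge cs2^{r/2}/4$. Let $k=2\lceil32s/r\rceil$. Since $1\le r\le s$,
$$64s\le kr\le66s,\qquad k\le\nu,\qquad \varepsilon^2\nu\ge k2^{r/4}.$$

Write $|A_{i+1}|-\nu=\sum_w(\xi_w-p_w)$. Here $\xi_w$ indicates that $\phi_i(w)\in A_i$, and $p_w$ is its mean when $G_i$ is uniform. Only strings $w$ with an extension in $A_i$ contribute, and there are at most $2^r\nu$ of them.

For uniform $G_i$, the $k$th moment of this sum is at most $2(k\nu)^{k/2}$ (Appendix A). The $k$th power expands into at most $(2^r\nu)^k$ products. Each is bounded by 1 in absolute value and depends on at most $kr$ bits. So for $\beta$-biased $G_i$, Markov's inequality bounds the probability that step $i$ is not good by
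$$2\left(\frac{k}{\varepsilon^2\nu}\right)^{k/2}+\beta\left(\frac{4^r}{\varepsilon}\right)^k\le2\cdot2^{-kr/8}+\beta2^{7kr}\le3\cdot2^{-8s}.$$
There are at most $n$ steps. □

**REMINDER OF THEOREM 1.2** *An explicit teacher with $O(s\log n)$ random bits guarantees identification, and $O(\lambda)$ mistakes with probability $1-2^{-s}$. With fewer than $s-n$ random bits, no bound below $N$ is possible.*

PROOF. Let $\ell^*\ge0$ be least with $cs2^{\ell^*+1}\ge N$. The teacher presents $S_{\ell^*},S_{\ell^*-1},\dots,S_0$ in successive rounds. There are at most $\log(2N/s)$ rounds and fewer than $2N$ examples. The last round ensures identification. The first round has at most $2cs$ examples.

For each $\ell<\ell^*$ and each unknown set $W$ of the learner, we impose one requirement.

- If $|W|\ge cs2^{\ell+1}$, we require that $S_{\ell+1}$ meets $W$.
- Otherwise we fix a superset $W'$ of size exactly $cs2^{\ell+1}$, and require that $|W'\cap S_\ell|\le4cs$.

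By Lemma 3.5, all requirements hold except with probability at most $n2^{s+1}\cdot3n2^{-8s}\le2^{-s}$.

Suppose they hold. At the start of round $\ell<\ell^*$, the unknown set $W$ is disjoint from $S_{\ell+1}$, so it is of the second kind. Every mistake in that round lies in $W\cap S_\ell$. Hence each round has at most $4cs$ mistakes, for a total of at most $4c\lambda$.

For the converse, a teacher with at most $s-n-1$ random bits has at most $2^{s-n-1}$ completed orders. Build a set learner with one state for each proper prefix of these orders, where $W$ is the set of instances outside the prefix. Add one state with $W=\emptyset$. On a mistake, the learner extends its prefix if the result is a state, and otherwise moves to the extra state. It has at most $2^{s-1}+1$ states and errs on every instance of every completed order. □

## 4. THE LEADING CONSTANT

In this section $n\to\infty$ and $n\le s=o(N)$. We put $\rho=\ln(N/s)$, which tends to infinity. Entropy $H$ is measured in nats.

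### 4.1 An upper bound that beats the counting argument

To reach a state with unknown set $W$, every earlier informative instance must miss $W$. This is especially unlikely in the last few informative trials, when $W$ fills most of the unknown set. We account for each trial at its exact probability.

**LEMMA 4.1.** *On uniformly random examples, with probability at least $1-\delta$,*
$$T\le\left(\frac6{\pi^2}+o(1)\right)\left(s\ln2+\ln\frac1\delta\right)\rho.$$
*The $o(1)$ term depends neither on the learner nor on $\delta$. In particular, $E(n,s)\le(6/\pi^2+o(1))\,s\rho\ln2$.*

PROOF. For each nonempty unknown set $W$, define
$$Z_j(W)=\prod_{i\le j}\frac{\mathbf 1[W\subsetneq V_i,\ x_i\notin W]}{1-|W|/|V_i|},$$
where a factor is zero if $W$ is not a proper subset of $V_i$. By Proposition 2.1, this is a nonnegative supermartingale that starts at 1.

Put $B=\ln(2^{s+1}/\delta)$. By the maximal inequality for nonnegative supermartingales and a union bound, with probability at least $1-\delta$ we have $Z_j(W)\le e^B$ for all $j$ and $W$. Assume this event.

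Let $f(u)=-\ln(1-e^{-u})$. This function is positive, decreasing and convex, and $\int_0^\infty f=\sum_{j\ge1}j^{-2}=\pi^2/6$. Let $u_j=\ln(N/|V_j|)$. The bound on $Z_{j-1}(V_j)$ says that
$$\sum_{i<j}f(u_j-u_i)\le B\qquad\text{for every }j\le T.\tag{1}$$

Let $K=T-s$. We may assume $K\ge\rho\sqrt s$, since otherwise $T=o(s\rho)$. Since $|V_K|\ge s$, we have $0\le u_1<\dots<u_K\le\rho$. Telescoping along residue classes modulo $d$ gives $\sum_{j=d+1}^K(u_j-u_{j-d})\le d\rho$.

Set $\varepsilon=\rho^{-1/2}$ and $\Delta=\rho/((1-\varepsilon)K)$. For $1\le d\le\varepsilon K$, Jensen's inequality gives
$$\sum_{j=d+1}^Kf(u_j-u_{j-d})\ge(K-d)\,f\!\left(\frac{d\rho}{K-d}\right)\ge(1-\varepsilon)Kf(d\Delta).$$
Now sum (1) over $j\le K$ and divide by $K$:
$$B\ge(1-\varepsilon)\sum_{1\le d\le\varepsilon K}f(d\Delta)\ge(1-\varepsilon)^2\,\frac K\rho\int_\Delta^{\varepsilon\rho}f.$$
Here $\Delta\le2/\sqrt s\to0$ and $\varepsilon\rho\to\infty$, so the integral is $\pi^2/6-o(1)$. This bounds $K$, and hence $T=K+s$. Integrating the resulting tail bound gives the claim about the expectation. □

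### 4.2 An entropy formula for the constant

We now define a small problem, with no memory bound, whose value determines $\gamma$.

**DEFINITION 4.1 (STRATEGIES).** *Let $\Omega$ be a finite set whose points arrive according to independent rate-1 Poisson processes. A strategy is a decreasing, right-continuous family $(U_t)_{t\ge0}$ of subsets of $\Omega$. The set $U_t$ is determined by the arrivals up to time $t$, and contains no point that has arrived by then.*

*An arrival of $x$ at time $t$ is a hit if $x\in U_{t-}$. The yield $Y$ is the expected number of hits, and the cost is*
$$C=\int_0^\infty H(U_t)\,\frac{dt}t.$$
*Let $\kappa$ be the infimum of $C/Y$ over all finite $\Omega$ and all strategies with $Y>0$.*

A strategy may consult a clock. The next lemma shows that a learner needs no memory to imitate this.

**LEMMA 4.2.** *Suppose a strategy on $X$ has yield $Y$ and takes its values in a family $\mathcal W$ that contains $\emptyset$. It may also use randomness independent of the arrivals. Then some set learner with $|\mathcal W|$ states makes at least $Y$ mistakes in expectation on a random ordering.*

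PROOF. Define $v(\emptyset)=0$ and, for nonempty $V\in\mathcal W$,
$$v(V)=1+\frac1{|V|}\sum_{x\in V}\max\{v(W):W\in\mathcal W,\ W\subseteq V\setminus\{x\}\}.$$
The learner starts at a set that maximizes $v$, and after each mistake it moves to a maximizing $W$. Its expected number of mistakes is $\max v$.

For the strategy, let $V_i$ be the set just before the $i$th hit, and let $x_i$ be the point hit. All points arrive at the same rate, independently of the past. So given $V_1,x_1,\dots,V_i$, the point $x_i$ is uniform on $V_i$. Also $V_{i+1}\subseteq V_i\setminus\{x_i\}$. By induction on $|V_i|$, the conditional expected number of hits from the $i$th onward is at most $v(V_i)$. Hence $Y\le\max v$. □

**LEMMA 4.3.** *Fix a strategy with yield $Y>0$ and finite cost $C$, and fix $C'>C$. There are set learners with fewer than $2^s$ states whose expected number of mistakes is at least $(Y/C'-o(1))\,s\rho\ln2$.*

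PROOF. We run many copies of the strategy at different speeds and keep only their typical joint values. Let $m=|\Omega|$ and $0<\varepsilon<1$.

*Step 1: entropy on short intervals.* In this step, implied constants depend only on the strategy. For $d\in\mathbb Z$, let
$$I_d=[e^{\varepsilon d},e^{\varepsilon(d+1)}],\qquad \Gamma_d=\{U_t:t\in I_d\}.$$
Let $P_d$ be the law of $\Gamma_d$, and let $p_d=\Pr[|\Gamma_d|>1]$. The set $U_t$ changes at most $m$ times, so $\sum_d(|\Gamma_d|-1)\le m$ and $\sum_dp_d\le m$.

In the absence of arrivals, $U_t$ is deterministic and constant near $0$. Hence $\Pr[U_t\ne U_0]=O(t)$. Also $\Pr[U_t\ne\emptyset]\le me^{-t}$. So, except with probability $O(e^{-\varepsilon|d|})$, we have $\Gamma_d=\{U_0\}$ if $d<0$ and $\Gamma_d=\{\emptyset\}$ if $d\ge0$.

For any $t\in I_d$, the set $U_t$ determines $\Gamma_d$ when $|\Gamma_d|=1$, and $\Gamma_d$ has only $O(1)$ possible values. Therefore $H(\Gamma_d)\le H(U_t)+O(p_d^{3/4})$. By Cauchy–Schwarz,
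$$\sum_dp_d^{3/4}\le\Big(\sum_dp_d\Big)^{1/2}\Big(\sum_dp_d^{1/2}\Big)^{1/2}=O(\varepsilon^{-1/2}).$$
Averaging over $t\in I_d$ with weight $dt/(\varepsilon t)$ gives $\sum_dH(\Gamma_d)\le C/\varepsilon+O(\varepsilon^{-1/2})$.

Draw $\Gamma'_d\sim P_d$ independently for all $d$, and put
$$Q=\sum_d\ln\frac{|\Gamma'_d|}{P_d(\Gamma'_d)},\qquad z=\mathbb EQ+1.$$
All terms of $Q$ are nonnegative, and $\mathbb EQ\le\sum_dH(\Gamma_d)+m$. So $\varepsilon z\le C+O(\sqrt\varepsilon)$. Moreover,
$$\mathbb Ee^{Q/2}=\prod_d\sum_\Gamma\sqrt{|\Gamma|P_d(\Gamma)}\le\prod_d\big(1+O(e^{-\varepsilon|d|/2})\big)<\infty.$$

Fix $\varepsilon$ so that $\varepsilon z\le C'$. From now on, constants may also depend on $\varepsilon$. By Chernoff's bound, the sum of $k$ independent copies of $Q$ exceeds $kz$ with probability $e^{-\Omega(k)}$.

*Step 2: the copies.* Let $k=\lfloor(s\ln2-\sqrt s)/z\rfloor$ and $w_j=e^{\varepsilon j}$. Let $J$ be the largest integer with $km\sum_{0\le j<J}w_j\le N$. Then $J=\rho/\varepsilon+O(1)$.

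For each $0\le j<J$, make $k$ copies of $\Omega$. Represent each point of such a copy by its own block of $\lfloor w_j\rfloor$ instances of $X$. The point arrives whenever an instance in its block does. It also receives independent dummy arrivals at rate $w_j-\lfloor w_j\rfloor$. The copy runs the given strategy at speed $w_j$.

Let $\widetilde U_t$ be the union of the surviving blocks of all copies. This is a strategy on $X$ with extra randomness. Whether an arrival is a dummy is independent of the merged arrival process, so its yield is
$$kY\sum_{j<J}\lfloor w_j\rfloor/w_j=kY(J-O(1)).$$

*Step 3: counting typical values.* Fix an interval $I_g$. During it, the $i$th copy of speed $w_j$ takes a set of values $\Gamma^{ij}\sim P_{g+j}$, independently of the other copies. Call the array $(\Gamma^{ij})$ *typical* if
$$\prod_{i,j}|\Gamma^{ij}|\le e^{kz}\prod_{i,j}P_{g+j}(\Gamma^{ij}).\tag{2}$$
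By Step 1, it is typical except with probability $e^{-\Omega(k)}$. The left side of (2) bounds the number of values of $\widetilde U_t$ that are compatible with the array. Summing (2) over typical arrays shows that together they allow at most $e^{kz}$ values.

Cover $[N^{-2},N]$ by $O(n)$ intervals $I_g$. Let $\mathcal W$ contain all values allowed by typical arrays in these intervals, along with $\widetilde U_0$ and $\emptyset$. For large $n$,
$$|\mathcal W|\le O(n)\,2^se^{-\sqrt s}+2<2^s.$$
Some copy changes before time $N^{-2}$ with probability $O(1/N)$. Some copy survives past time $N$ with probability at most $Ne^{-N}$. Since $k=\Omega(n)$, the process stays in $\mathcal W$ forever with probability $1-o(1)$.

Modify the process to jump to $\emptyset$ when it would first leave $\mathcal W$. There are never more than $kJm$ hits, so the yield is still
$$(1-o(1))kJY=(1-o(1))\frac{Ys\rho\ln2}{\varepsilon z}.$$
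Lemma 4.2 completes the proof. □

**REMINDER OF THEOREM 1.3** *We have $E(n,s)=(\gamma+o(1))s\log(N/s)$, where $\gamma=(\ln2)^2/\kappa$ and $0.2128<\gamma\le6(\ln2)^2/\pi^2$. No teacher that presents every instance achieves a smaller constant.*

PROOF. Comparing Lemmas 4.1 and 4.3 gives $\kappa\ge\pi^2/6$. The strategy that keeps a single point until it arrives has $Y=1$ and
$$C=\int_0^\infty\Big(te^{-t}+\sum_{j\ge1}\frac{e^{-jt}-e^{-(j+1)t}}j\Big)\frac{dt}t=1+\sum_{j\ge1}\frac{\ln(1+1/j)}j=2.25774\ldots$$
This is the constant $H_0$ of [14], expressed in nats. The numerical bounds on $\gamma$ follow.

Lemma 4.3 gives $E(n,s)\ge(1/\kappa-o(1))s\rho\ln2$. By Proposition 2.2, the same lower bound holds for any teacher that presents every instance.

For the matching upper bound, feed the Poisson arrivals on $X$ to any consistent $s$-bounded learner. It sees independent uniform instances. Put $t_0=e^{-\rho}/\rho$ and $t_1=\rho$, and define a strategy as follows.

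- Before $t_0$, let $U_t$ be the set of points that have not arrived.
- On $[t_0,t_1)$, let $U_t$ be the learner's unknown set.
- From $t_1$ on, let $U_t=\emptyset$.

Every mistake before $t_1$ is a hit. Later mistakes are first arrivals, and their expected number is at most $Ne^{-\rho}=s$.

Before $t_0$ we have $H(U_t)\le Nt\ln(e/t)$. On $[t_0,t_1)$ we have $H(U_t)\le(s+1)\ln2$. Therefore
$$C\le Nt_0\Big(2+\ln\frac1{t_0}\Big)+(s+1)(\ln2)(\rho+2\ln\rho)=(1+o(1))\,s\rho\ln2.$$
The expected number of mistakes is at most $s+Y\le s+C/\kappa$. Since $s\rho\ln2=(\ln2)^2s\log(N/s)$, the theorem follows. □

## 5. CONCLUSION

For $n\le s\le 2^n$, we have determined the number of mistakes needed to teach all consistent $s$-bounded learners, up to constant factors and at every confidence level. Random examples are an optimal teacher, and in expectation they are optimal even in the leading constant.

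Three questions remain. The first is the value of $\kappa$, which we only place between $\pi^2/6$ and $2.2578$. We do not claim that either bound is tight. The second is whether the factor $\log n$ can be removed from the seed length of the explicit teacher. The third is whether Corollary 3.1 is tight. Our lower bound against arbitrary teachers relabels the domain, which preserves the number of states but need not preserve circuit size.

## APPENDIX

## A. TAIL BOUND CALCULATIONS

**The bound on $t$ in Lemma 3.4.** Let $R=\log(2N/s)$ and $u=K/\lambda\ge1$, so that $K=sRu$. We use $\log R\le R/2+1$, $2\log s\le s/2+3$, and $R\le2s$.

First,
$$g>\log(N/K)-1=R-2-\log R-\log u\ge R/2-3-\log u.$$
Since $g\ge2$, this gives $R\le2g+6+2\log u\le5gu$. Second,
$$s\le k+2+\log K\le k+3+2\log s+\log u\le k+6+s/2+\log u.$$
Since $k\ge1$, this gives $s\le2k+12+2\log u\le14ku$. Hence
$$t\le\frac{2K}{kg}=\frac{2sRu}{kg}\le140u^3.$$

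**The moment bound in Lemma 3.5.** This estimate is standard. Let $\xi_w$ be independent Bernoulli variables with total mean $\nu$, let $D=\sum_w\xi_w-\nu$, and let $k\le\nu$ be a positive even integer.

For $0<\theta\le1$, we have $\mathbb Ee^{\pm\theta D}\le\exp(\nu(e^{\pm\theta}-1\mp\theta))\le e^{\theta^2\nu}$. Also $|D|^k\le(k/(e\theta))^ke^{\theta|D|}$. Taking $\theta=\sqrt{k/\nu}$ gives
$$\mathbb ED^k\le2\left(\frac k{e\theta}\right)^ke^k=2(k\nu)^{k/2}.$$
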